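\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Mixed-Norm Regularization: Short Proofs for\\ Zero Finding and Safe Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The $\ell_1/\ell_q$ penalty is a standard way of selecting variables in groups. Wang, Liu and Ye showed that its proximal operator is determined by the unique root of an auxiliary function $\phi$, and that this root lies in an explicit interval. They also derived a safe rule for discarding inactive groups. In this paper, we give short, self-contained proofs of both results in their full generality. For the first, we observe that $\phi$ is a positive function times $\lambda-\rho$, where $\lambda$ is the regularization parameter and $\rho$ is the $\ell_{q/(q-1)}$ norm of a residual whose entries are all increasing. Existence, uniqueness and the interval can be read off from this factorization, without derivatives or a duality theorem. For the second, we obtain the safe region from one linear identity, in which the sign of each term is given by the optimality condition.
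\end{abstract}

\section{Introduction}

Many regression models have variables that come in groups, and one would like whole groups to vanish in the estimate. Extending the Lasso \cite{Tibshirani1996} and the group Lasso \cite{Yuan2006}, the $\ell_1/\ell_q$-regularized least squares problem reads
\begin{equation}\label{prob:primal}
\min_{\mathbf W\in\mathbb R^p} f(\mathbf W)=\frac12\|Y-B\mathbf W\|_2^2+\lambda\varpi(\mathbf W),
\qquad \varpi(\mathbf W)=\sum_{i=1}^s\|\mathbf w_i\|_q .
\end{equation}
Here $Y\in\mathbb R^m$, $\lambda>0$, $1\le q\le\infty$, and the column blocks of $B=[B_1,\ldots,B_s]$ match the groups $\mathbf w_1,\ldots,\mathbf w_s$ of $\mathbf W$. The approach of Wang, Liu and Ye \cite{WLY2013} to this problem rests on two theorems, which we recall next.

\subsection{The Proximal Step for (\ref{prob:primal})}

Each iteration of a proximal gradient method \cite{Beck2009} solves, for every group, a problem of the form
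\begin{equation}\label{prob:prox}
\min_{\mathbf x\in\mathbb R^n} g(\mathbf x)=\frac12\|\mathbf x-\mathbf v\|_2^2+\lambda\|\mathbf x\|_q .
\end{equation}
The result presented in \cite{WLY2013} as the main technical contribution is Theorem~12 there, which first appeared in \cite{LiuYe2010}. For $1<q<\infty$, it reduces (\ref{prob:prox}) to finding the unique root of a function $\phi(c)=\lambda\psi(c)-c$ in an explicit interval. Since $\psi$ is increasing, $\phi$ is a difference of two increasing functions, and neither the uniqueness of the root nor its location is apparent from this formula.

\subsection{Safe Screening for (\ref{prob:primal})}

A safe screening rule \cite{Ghaoui2012} certifies in advance that certain groups vanish in the solution. The rule Smin \cite[Theorems 17, 19 and 20]{WLY2013} uses the solution at one parameter to construct a ball that contains the dual solution at a smaller parameter, and then tests each group against this ball.

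\subsection{Main Contributions}

We reprove both theorems, using only H\"older's inequality and elementary facts about continuous functions.
\begin{enumerate}
\item We prove the zero finding theorem (Theorem~\ref{thm:root}) from the factorization
\[
\phi(c)=\psi(c)\bigl(\lambda-\|\mathbf y(c)\|_{\bar q}\bigr),\qquad \bar q=q/(q-1),
\]
where $\mathbf y(c)$ is a residual with increasing entries. The factorization also explains the interval: its endpoints are the first and the last value of $c$ at which an entry of $\mathbf y(c)$ meets the corresponding entry of $\lambda\mathbf v/\|\mathbf v\|_{\bar q}$.
\item We prove the screening theorem (Theorem~\ref{thm:ball} and Corollary~\ref{cor:rule}) for all $1\le q\le\infty$ from the identity (\ref{eq:identity}). One computation covers the largest parameter $\lambda_{\max}$ and all smaller ones.
\end{enumerate}
The statements are those of \cite{WLY2013}; our contribution lies in the proofs.

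\subsection{Related Work}

\emph{Zero finding.} The proof in \cite{WLY2013} has eight preparatory results. It differentiates the norm, uses the inverse function theorem, estimates $\psi$ at an endpoint of the interval, and derives uniqueness of the root by contradiction from uniqueness of the minimizer. The closest later work is by Won, Lange and Xu \cite{Won2022}. They pass to the projection onto the $\ell_{\bar q}$ ball by Moreau's decomposition \cite{Moreau1965}, and then to the Lagrange dual of that projection. By strong duality, implicit differentiation and Danskin's theorem, they arrive at a monotone norm equation. After a change of variable, their equation is our $\|\mathbf y(c)\|_{\bar q}=\lambda$ (Remark~\ref{rem:won}), so the equation itself is not new. They present it as a replacement for $\phi$, and quote the uniqueness and the interval for $\phi$ from \cite{LiuYe2010}. We show that the equation is a factor of $\phi$, that it gives the interval at once, and that none of these tools is needed to reach it. Monotone norm equations for related problems appear in \cite{Sra2012,Yu2026}.

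\emph{Screening.} The proof in \cite{WLY2013} starts from the dual problem and its variational inequalities, which are also the basis of \cite{Liu2014}. It needs a supporting hyperplane at $\lambda_{\max}$ and a two-case lemma on the sign of an inner product. The derivation of the same ball for the Lasso and the group Lasso in \cite{Wang2015} uses firm nonexpansiveness of projections, again with separate arguments for the sign and for $\lambda_{\max}$. More general balls are obtained from firm nonexpansiveness in \cite{Malti2016} and from Fenchel--Rockafellar duality in \cite{Yamada2021,Tran2025}. The inequalities we use are the variational inequalities of these works. Indexing them by primal vectors is an idea we take from \cite{Yamada2021}, and a closed form equivalent to our (\ref{eq:radius}) is given for the Lasso in \cite{Zeng2017}. The simplification here is thus more modest than for the first theorem. It removes the appeal to strong duality, the supporting hyperplane and the sign lemma, the last because the relevant inner product turns out to be a value of the norm $\varpi$.

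\subsection{Notation}

We write $\bar q$ for the conjugate exponent, $1/q+1/\bar q=1$. Powers of positive vectors and inequalities between vectors are understood entrywise. H\"older's inequality is used in the form $\|\mathbf y\|_{\bar q}=\max\{\langle\mathbf y,\mathbf z\rangle:\|\mathbf z\|_q=1\}$.

\section{The $\ell_q$-Regularized Euclidean Projection}

\subsection{A Certificate for (\ref{prob:prox})}

We begin with the standard sufficient condition for optimality.

\begin{lemma}\label{lem:cert}
Let $\mathbf x+\mathbf y=\mathbf v$, $\|\mathbf y\|_{\bar q}\le\lambda$ and $\langle\mathbf y,\mathbf x\rangle=\lambda\|\mathbf x\|_q$. Then $\mathbf x$ is the unique solution of (\ref{prob:prox}).
\end{lemma}

\begin{proof}
For every $\mathbf z$, expanding the square and applying H\"older's inequality gives
\[
g(\mathbf z)-g(\mathbf x)=\tfrac12\|\mathbf z-\mathbf x\|_2^2+\lambda\|\mathbf z\|_q-\langle\mathbf y,\mathbf z\rangle\ \ge\ \tfrac12\|\mathbf z-\mathbf x\|_2^2 .\qedhere
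\]
\end{proof}

\subsection{Locating the Root of $\phi$}

Let $1<q<\infty$, $\mathbf v>\mathbf 0$ and $0<\lambda<\|\mathbf v\|_{\bar q}$. The function
\[
\omega_i(x)=(v_i-x)/x^{q-1},\qquad 0<x\le v_i,
\]
is continuous and decreases strictly from $\infty$ to $0$. It therefore has a continuous, strictly decreasing inverse on $[0,\infty)$. The objects in the theorem are the following.

\begin{definition}[\cite{LiuYe2010,WLY2013}]\label{def:phi}
For $c\ge0$, let $\mathbf x(c)$ have entries $\omega_i^{-1}(c)$. Equivalently, $\mathbf x(c)$ is the unique positive solution of
\begin{equation}\label{eq:inner}
\mathbf x+c\,\mathbf x^{q-1}=\mathbf v .
\end{equation}
Put $\psi(c)=\|\mathbf x(c)\|_q^{1-q}$ and $\phi(c)=\lambda\psi(c)-c$. Finally, let
\[
\epsilon=1-\lambda/\|\mathbf v\|_{\bar q}\in(0,1),\qquad c_i=\omega_i(\epsilon v_i)>0,\qquad
\underline c=\min_i c_i,\qquad \overline c=\max_i c_i .
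\]
\end{definition}

\begin{theorem}[{\cite[Theorem 12]{WLY2013}}]\label{thm:root}
The function $\phi$ has exactly one root $c^*$ in $[0,\infty)$. This root lies in $[\underline c,\overline c]$, and $\mathbf x(c^*)$ is the unique solution of (\ref{prob:prox}).
\end{theorem}

\begin{proof}
Let $\mathbf y(c)=\mathbf v-\mathbf x(c)=c\,\mathbf x(c)^{q-1}$ and $\rho(c)=\|\mathbf y(c)\|_{\bar q}$. Since $(q-1)\bar q=q$, we have $\rho(c)=c\|\mathbf x(c)\|_q^{q-1}$, and so
\begin{equation}\label{eq:factor}
\phi(c)=\psi(c)\bigl(\lambda-\rho(c)\bigr),\qquad \psi(c)>0 .
\end{equation}
Each entry $y_i(c)$ is nonnegative, continuous and strictly increasing, and equals $(1-\epsilon)v_i$ at $c=c_i$. Hence $\rho$ is continuous and strictly increasing, and
\[
\rho(\underline c)\ \le\ (1-\epsilon)\|\mathbf v\|_{\bar q}=\lambda\ \le\ \rho(\overline c).
\]
Thus $\rho(c)=\lambda$ has exactly one solution $c^*$, which lies in $[\underline c,\overline c]$ and by (\ref{eq:factor}) is the only root of $\phi$. At $c^*$ we have $\|\mathbf y\|_{\bar q}=\lambda$ and $\langle\mathbf y,\mathbf x\rangle=c^*\|\mathbf x\|_q^q=\lambda\|\mathbf x\|_q$, so Lemma~\ref{lem:cert} applies.
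\end{proof}

\begin{remark}
By (\ref{eq:factor}), $\phi$ is positive to the left of $c^*$ and negative to the right, which is what bisection requires. Other data are covered by Lemma~\ref{lem:cert} as well. If $\lambda\ge\|\mathbf v\|_{\bar q}$, it applies with $\mathbf x=\mathbf 0$. If $\mathbf v$ has zero or negative entries, we use the theorem on the nonzero entries of $|\mathbf v|$ and then restore the signs and zeros in both $\mathbf x$ and $\mathbf y$. This preserves the hypotheses of the lemma.
\end{remark}

\begin{remark}\label{rem:won}
For $c>0$, the residual satisfies $\mathbf y+\mu\,\mathbf y^{\bar q-1}=\mathbf v$ with $\mu=c^{1-\bar q}$. So $\mathbf y(c)$ is the minimizer of the Lagrangian in \cite{Won2022} at the multiplier $\mu$, and $\rho(c)=\lambda$ is the norm equation of that paper.
\end{remark}

\section{The Screening Rule (Smin)}

From now on $1\le q\le\infty$. Problem (\ref{prob:primal}) has a minimizer because $f$ is continuous and coercive. By H\"older's inequality, the dual feasible set has the two descriptions
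\[
\mathcal F=\{\theta:\|B_i^{\rm T}\theta\|_{\bar q}\le1\text{ for all }i\}
=\{\theta:\langle\theta,B\mathbf W\rangle\le\varpi(\mathbf W)\text{ for all }\mathbf W\}.
\]
The dual solution $\theta^*(\lambda)$ is the point of $\mathcal F$ nearest to $Y/\lambda$. We call $\mathbf W$ \emph{aligned} with $\theta\in\mathcal F$ if $\langle\theta,B\mathbf W\rangle=\varpi(\mathbf W)$. In that case the second description gives
\begin{equation}\label{eq:aligned}
\langle\eta-\theta,B\mathbf W\rangle\le0\qquad\text{for all }\eta\in\mathcal F .
\end{equation}
The next lemma is the usual optimality condition, proved here for completeness.

\begin{lemma}\label{lem:kkt}
Let $\mathbf X$ solve (\ref{prob:primal}) and put $\theta=(Y-B\mathbf X)/\lambda$. Then $\theta\in\mathcal F$, $\mathbf X$ is aligned with $\theta$, and $\theta=\theta^*(\lambda)$. Moreover, the $i$-th group $\mathbf x_i$ is zero whenever $\|B_i^{\rm T}\theta\|_{\bar q}<1$.
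\end{lemma}

\begin{proof}
For $0<t<1$, the inequality $f(\mathbf X+t\mathbf W)\ge f(\mathbf X)$ reads
\[
\langle\theta,B\mathbf W\rangle\le\frac{\varpi(\mathbf X+t\mathbf W)-\varpi(\mathbf X)}{t}+\frac{t}{2\lambda}\|B\mathbf W\|_2^2 .
\]
The first quotient is at most $\varpi(\mathbf W)$, and it equals $-\varpi(\mathbf X)$ when $\mathbf W=-\mathbf X$. Letting $t\downarrow0$ proves the first two claims. As $Y/\lambda-\theta=B\mathbf X/\lambda$, (\ref{eq:aligned}) gives $\|\eta-Y/\lambda\|_2^2\ge\|\theta-Y/\lambda\|_2^2+\|\eta-\theta\|_2^2$ for $\eta\in\mathcal F$, which is the third. The last follows from $\sum_i\|\mathbf x_i\|_q=\langle\theta,B\mathbf X\rangle\le\sum_i\|B_i^{\rm T}\theta\|_{\bar q}\|\mathbf x_i\|_q$.
\end{proof}

Let $\lambda_{\max}=\max_i\|B_i^{\rm T}Y\|_{\bar q}$, attained by the block $B_*$. Then $Y/\lambda\in\mathcal F$ exactly when $\lambda\ge\lambda_{\max}$. For such $\lambda$ we have $\theta^*(\lambda)=Y/\lambda$, so every solution satisfies $B\mathbf X=\mathbf 0$, and alignment forces $\mathbf X=\mathbf 0$.

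\subsection{A Ball Containing $\theta^*(\lambda'')$}

Fix $\lambda_{\max}\ge\lambda'>\lambda''>0$. Let $\mathbf X',\mathbf X''$ be any solutions at these parameters, and $\theta',\theta''$ the dual solutions. Following \cite{WLY2013}, define
\[
\mathbf a=\frac12\Bigl(\frac{Y}{\lambda''}-\theta'\Bigr),\qquad
\mathbf b=\begin{cases}Y/\lambda'-\theta', & \lambda'<\lambda_{\max},\\ B_*\mathbf d, & \lambda'=\lambda_{\max},\end{cases}\qquad
\mathbf r=\mathbf a-\frac{\langle\mathbf a,\mathbf b\rangle}{\|\mathbf b\|_2^2}\,\mathbf b,\qquad
\mathbf o=\theta'+\mathbf r .
\]
In the second case $\|B_*^{\rm T}\theta'\|_{\bar q}=1$, and $\mathbf d$ may be any nonzero vector with $\langle B_*^{\rm T}\theta',\mathbf d\rangle=\|\mathbf d\|_q$. This includes the choice $\mathbf d_{\max}$ of \cite{WLY2013}, where $\mathbf r$ is written $\mathbf v(\lambda'',\lambda')$.

In both cases, \emph{$\mathbf b=B\mathbf Z\ne\mathbf 0$ for some $\mathbf Z$ aligned with $\theta'$, and $B\mathbf X'$ is a multiple of $\mathbf b$.} Indeed, if $\lambda'<\lambda_{\max}$, take $\mathbf Z=\mathbf X'/\lambda'$; here $\mathbf b\neq\mathbf 0$ because $Y/\lambda'\notin\mathcal F$. If $\lambda'=\lambda_{\max}$, take $\mathbf Z$ to be $\mathbf d$ padded with zeros; here $\langle\theta',\mathbf b\rangle=\|\mathbf d\|_q>0$ and $\mathbf X'=\mathbf 0$.

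\begin{theorem}[{\cite[Theorem 17]{WLY2013}}]\label{thm:ball}
We have $\|\theta''-\mathbf o\|_2\le\|\mathbf r\|_2$.
\end{theorem}

\begin{proof}
Put $\delta=\theta''-\theta'$ and $\kappa=\lambda'/\lambda''-1>0$. From $Y=\lambda'\theta'+B\mathbf X'$ we get $2\mathbf a=\kappa\theta'+B\mathbf X'/\lambda''$. Removing the component along $\mathbf b$ leaves
\begin{equation}\label{eq:radius}
2\mathbf r=\kappa(\theta'-tB\mathbf Z),\qquad t=\frac{\langle\theta',\mathbf b\rangle}{\|\mathbf b\|_2^2}=\frac{\varpi(\mathbf Z)}{\|\mathbf b\|_2^2}\ge0 .
\end{equation}
From $Y=\lambda''\theta''+B\mathbf X''$ we get $\delta=2\mathbf a-B\mathbf X''/\lambda''$. Therefore
\begin{equation}\label{eq:identity}
\delta-2\mathbf r=\kappa t\,B\mathbf Z+\frac{1}{\lambda''}B\mathbf X'-\frac{1}{\lambda''}B\mathbf X'' .
\end{equation}
The vectors $\mathbf Z$ and $\mathbf X'$ are aligned with $\theta'$, and $\mathbf X''$ is aligned with $\theta''$. By (\ref{eq:aligned}), each of the three terms on the right, taken with its sign, has a nonpositive inner product with $\delta$. Hence $\|\delta-\mathbf r\|_2^2-\|\mathbf r\|_2^2=\langle\delta,\delta-2\mathbf r\rangle\le0$.
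\end{proof}

\subsection{Discarding Inactive Groups}

Let $T_i$ be the $\ell_{\bar q}$ norm of the vector that lists the Euclidean norms of the columns of $B_i$.

\begin{corollary}[{\cite[Theorems 19 and 20]{WLY2013}}]\label{cor:rule}
Every $\theta$ with $\|\theta-\mathbf o\|_2\le\|\mathbf r\|_2$ satisfies
\[
\|B_i^{\rm T}\theta\|_{\bar q}\le\|B_i^{\rm T}\mathbf o\|_{\bar q}+T_i\|\mathbf r\|_2 .
\]
If the right-hand side is less than $1$, then the $i$-th group vanishes in every solution of (\ref{prob:primal}) at $\lambda''$.
\end{corollary}

\begin{proof}
The Cauchy--Schwarz inequality in each entry gives $\|B_i^{\rm T}(\theta-\mathbf o)\|_{\bar q}\le T_i\|\mathbf r\|_2$, and the triangle inequality gives the bound. By Theorem~\ref{thm:ball} it holds for $\theta''$, and Lemma~\ref{lem:kkt} concludes the proof.
\end{proof}

The basic rule Smin$_b$ of \cite{WLY2013} is the case $\lambda'=\lambda_{\max}$. The sequential rule Smin$_s$ is the case in which $\lambda'$ and $\lambda''$ are consecutive points of a grid and $\theta'=(Y-B\mathbf X')/\lambda'$.

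\section{Conclusion}

We have reduced each of the two theorems of \cite{WLY2013} to one identity for the residual. For the proximal step, (\ref{eq:factor}) shows that $\phi$ has the sign of a strictly decreasing function, and an entrywise comparison locates the root. For screening, (\ref{eq:identity}) turns the inequality defining the safe ball into a sum of three instances of the optimality condition.

\end{document}
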